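# Nearly tied weights and the number of classes in the weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic block model with gamma edge weights has an unbounded likelihood. We ask how many classes the integrated classification likelihood (ICL) selects when the partitions of infinite likelihood are discarded and nothing else is restricted. The answer has a phase transition in the average degree $d$. For $\log n\ll d\le c\sqrt n\log n$, where $n$ is the number of vertices, ICL selects the true partition. For $d\ge C\sqrt n\log n$ the selected number of classes diverges. Its exact order is $d/\sqrt n$ up to $d=n^{2/3}$, and $\sqrt{(n/d)\log n}$ from $d=n^{2/3+\epsilon}$ onwards. The cause is blocks that hold two edges of nearly equal weight. Requiring three edges in each block that has any restores consistency for all $d\gg\log n$, with no bound on the parameters or on the number of classes.

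**Keywords** Weighted stochastic block model · Integrated classification likelihood · Spurious maximizers · Phase transition · Model selection

## 1 Introduction

Network data often record the strength of an interaction as well as its presence. Examples are the time spent travelling between two stations and the volume of trade between two countries.

The stochastic block model (SBM) of Holland et al. (1983) explains a network through latent classes of vertices. In the weighted SBM (WSBM) of Ng and Murphy (2021), each ordered pair of classes has its own edge probability and its own gamma distribution for the weights. These authors show that the likelihood is unbounded, and their consistency theory confines the gamma parameters to a fixed compact set (their Assumption 6). Their update formulas impose no such restriction. They choose the number of classes by ICL (Biernacki et al. 2000; Daudin et al. 2008) and assess this choice by simulation. In their application they keep the highest ICL value over repeated fits.

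Unbounded likelihoods are familiar from finite mixtures. Day (1969) noted that a few close observations give rise to spurious maximizers. The usual remedies are constraints (Hathaway 1985; Tanaka and Takemura 2006) and penalties (Chen et al. 2016). For weighted networks, Aicher et al. (2013) point out the degeneracy of a block whose weights are all equal.

In the WSBM the degenerate partitions are easy to recognize, because they have a block with exactly one edge. In this paper we ask whether it is enough to discard them. We show that it is enough in sparse networks and that it fails once the average degree passes the order $\sqrt n\log n$. Beyond that point we find how many classes are selected. This number first rises with the degree, peaks at $n^{1/6+o(1)}$, and then falls. We also give two simple restrictions, each of which makes ICL consistent with its penalty unchanged.

## 2 Model specification

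This section defines the model, the assumptions and the criterion.

### 2.1 Generative model

We use the directed model of Ng and Murphy (2021) with a sparsity factor $\rho=\rho_n\in(0,1]$. Their setting is $\rho=1$.

- The labels $z_1^*,\dots,z_n^*$ are independent with distribution $\theta^*$ on $\{1,\dots,Q^*\}$.
- Given the labels, the ordered pairs $i\ne j$ are independent. If $z_i^*=q$ and $z_j^*=l$, the edge $i\to j$ is present with probability $\rho\pi^*_{ql}$.
- If present, this edge has weight $Y_{ij}\sim\mathrm{Ga}(\alpha^*_{ql},\beta^*_{ql})$.

We write
$$d=n\rho,\qquad m=n^2\rho,\qquad \kappa=d/\sqrt n .$$
Up to constant factors, $d$ is the average degree and $m$ is the number of edges.

### 2.2 Assumptions

Let $\vartheta^*_{ql}=(\pi^*_{ql},\alpha^*_{ql},\beta^*_{ql})$.

**Assumption 1** The quantities $Q^*,\theta^*,\vartheta^*$ are fixed, with $\theta^*_q>0$ and $0<\pi^*_{ql}<1$. Whenever $q\ne q'$, some $l$ satisfies $\vartheta^*_{ql}\ne\vartheta^*_{q'l}$ or $\vartheta^*_{lq}\ne\vartheta^*_{lq'}$.

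**Assumption 2** $d/\log n\to\infty$.

Both are in force throughout. The letters $c,C$ denote positive constants that depend only on the true parameters and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

### 2.3 The criterion

A *partition with $K$ classes* is a surjection $z:\{1,\dots,n\}\to\{1,\dots,K\}$. Its $K^2$ *blocks* are the sets $\{(i,j):i\ne j,\ z_i=a,\ z_j=b\}$. We write $z\sim z^*$ if the two partitions agree up to relabelling.

Let $\ell(z)$ be the supremum of the joint log-likelihood of the labels $z$ and the network, over all class proportions, edge probabilities and gamma parameters. We call $z$ *admissible* if $\ell(z)<\infty$. Almost surely this means that no block has exactly one edge (Lemma 2). Define
$$\mathrm{ICL}(z)=\ell(z)-\mathrm{pen}(K),\qquad \mathrm{pen}(K)=\tfrac32(K^2+\iota K)\log\{n(n-1)\}+\tfrac{K-1}2\log n. \tag{1}$$
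The value $\iota=1$ gives the penalty of Ng and Murphy (2021), and $\iota=0$ corresponds to the exact count of $3K^2$ block parameters. All results hold for both values.

Let $\hat z$ maximize (1) over the admissible partitions with $1\le K\le n$ classes, and let $\hat Q$ be its number of classes. Direct maximization of an ICL criterion over partitions was proposed for binary networks by Côme and Latouche (2015).

## 3 Spurious maximizers of the likelihood

A heuristic calculation shows what to expect. The closest two of $m$ weights differ by about $m^{-2}$. A gamma density fitted to these two multiplies the likelihood by about $m^4$, while singling out two edges costs about $m^{-2}$. A block can therefore gain a factor $m^2$, and the penalty charges it $n^3$. These balance at $d=\sqrt n$.

The next theorem shows that $k+1$ additional classes can collect such a gain in $k^2$ blocks at once.

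**Theorem 1** *There are $c,C>0$ with the following property. Suppose that $d\ge\sqrt n$ and that the integer $k=k_n$ satisfies $2\le k\le n^{1/5}$ and $\rho k^2\le c\log n$. Then w.h.p. some partition $z$ with $Q^*+k+1$ classes has at least two edges in every block and satisfies*
$$\ell(z)-\ell(z^*)\ge k^2\log\frac{c\,m^2}{k^2}-C\rho k^4-7\log n .$$

## 4 Choosing the number of classes

For the binary SBM, Wang and Bickel (2017) proved consistency of a likelihood criterion with a penalty of order $K^2n\log n$. The criteria of Hu et al. (2020), and the complete data criteria of Cerqueira and Baptistão (2026), have penalties that are linear in $n$. Cerqueira and Leonardi (2020) used the order $K^3\log n$ with an integrated likelihood. Cerqueira et al. (2026) reached that order for the maximized likelihood, with almost sure convergence, $K\le n$ and $d\to\infty$. Liu and Li (2024) treat weighted networks by sequential spectral tests. These results do not cover the penalty (1), which has order $K^2\log n$, and they do not involve an unbounded likelihood.

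Our main result is the following.

**Theorem 2** *There are $c,C>0$ such that the following statements hold w.h.p.*

*(a) If $d\le c\sqrt n\log n$, then $\hat z\sim z^*$ and hence $\hat Q=Q^*$.*

*(b) If $d\ge C\sqrt n\log n$, then*
$$c\sqrt{\frac nd\log\Big(1+\frac{d^3}{n^2}\Big)}\ \le\ \hat Q\ \le\ C\min\Big\{\frac d{\sqrt n},\ \sqrt{\frac{n\log n}d}\Big\}.$$

*(c) Whatever the value of $d$, each class of $\hat z$ is contained in a true class.*

The theorem gives three regimes.

| Average degree | Selected number of classes |
|---|---|
| $\log n\ll d\le c\sqrt n\log n$ | $Q^*$ |
| $C\sqrt n\log n\le d\le n^{2/3}$ | of order $d/\sqrt n$ |
| $n^{2/3+\epsilon}\le d\le n$ | of order $\sqrt{(n/d)\log n}$ |

Between the last two rows, the bounds differ by a factor $O(\sqrt{\log n})$. In the dense model of Ng and Murphy (2021), $\hat Q$ has order $\sqrt{\log n}$.

Overestimation also occurs when the number of candidate classes is bounded.

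**Corollary 1** *Let $d\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$. For every sufficiently large fixed $K_{\max}$, the maximizer of ICL over admissible partitions with at most $K_{\max}$ classes has more than $Q^*$ classes w.h.p.*

## 5 Restoring consistency

**Theorem 3** *Maximize ICL over $1\le K\le n$ in either of the following ways.*

*(a) Leave the parameters free, and exclude every partition that has a block with exactly one or exactly two edges.*

*(b) Allow all partitions, and restrict each fitted pair $(\alpha,\beta)$ to a set that contains the true pairs and on which $\alpha\le n^5$.*

*In both cases the maximizer is $z^*$, up to relabelling, w.h.p.*

By Theorem 2, three is the smallest minimum edge count that works at all degrees. Part (b) includes the compact parameter sets of Ng and Murphy (2021).

Theorems 2(a) and 3 compare $z^*$ with all permitted competitors at once. They therefore apply to any search over permitted partitions that finds the true partition when $K=Q^*$.

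## 6 Discussion

Discarding the infinite values of the WSBM likelihood makes ICL consistent only up to degrees of order $\sqrt n\log n$. At higher degrees ICL still separates the true classes, but it adds a growing number of false ones. The rule of three edges per block removes them and needs no tuning constant.

The overestimation results concern the global maximizer of ICL. We do not claim that a variational algorithm with a few random starts finds it. The results are asymptotic with unspecified constants, so they do not assess the fit to any particular data set.

Several questions remain open. We have not shown that the transition occurs at a single constant multiple of $\sqrt n\log n$, and the order of $\hat Q$ just above $d=n^{2/3}$ is known only up to a logarithmic factor. Degrees of order $\log n$ or smaller are not covered.

## Auxiliary results

We condition on $z^*$ and assume that each true class has size $n_q\ge\theta^*_qn/2$, which holds w.h.p. We take $n$ large and write $\log_+y=\max(\log y,0)$.

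Put $x_{ij}=\log Y_{ij}$ if the edge is present and $x_{ij}=\varnothing$ otherwise. Densities and integrals refer to Lebesgue measure plus a unit mass at $\varnothing$. The Jacobian of this transformation is the same for all partitions, and we drop it.

The logarithm of a gamma variable with shape $\alpha$ and mean $e^\mu$ has density
$$h(x;\alpha,\mu)=e^{g(\alpha)-\alpha\varphi(x-\mu)},\qquad g(\alpha)=\alpha\log\alpha-\alpha-\log\Gamma(\alpha),\qquad \varphi(t)=e^t-1-t .$$
The true densities are bounded, positive and continuous, and they have exponential tails. Stirling's and Binet's formulas give
$$0<\tfrac12\log\tfrac{\alpha}{2\pi}-g(\alpha)<\tfrac1{12\alpha},\qquad \tfrac1{2\alpha}<g'(\alpha)<\tfrac1\alpha,\qquad 0<-g''(\alpha)<\tfrac1{\alpha^2}. \tag{2}$$
Also $\varphi(t)\ge\frac13\min(t^2,1)$ for all $t$, and $\varphi(t)\le t^2$ for $|t|\le1$.

For $x\in\mathbb R^M$ define
$$f_A(x)=\sup_{\alpha\le A,\ \mu}\prod_ih(x_i;\alpha,\mu),\qquad \Delta=\max_i x_i-\min_i x_i,\qquad \delta=\frac{\Delta}{1+(\min_i x_i)^2},$$
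and let $f=f_\infty$. For $M=0$ put $f_A=1$. A block $B$ with $N$ pairs and $M$ edges has maximized likelihood
$$\hat p_B=(M/N)^M(1-M/N)^{N-M}f,$$
where $f$ is evaluated at its log-weights and factors with exponent zero equal one.

For a labelling of $N$ vertices with class sizes $N_a$, let $H=\sum_aN_a\log(N_a/N)$. Then $\ell(z)=H(z)+\sum_B\log\hat p_B$. Let $p^*$ be the true density of the network given $z^*$, and put
$$\ell^*=H(z^*)+\log p^*(x).$$

**Lemma 1** *The sum of $\binom NM(M/N)^M(1-M/N)^{N-M}$ over $w$ consecutive values of $M$ is at most $C\sqrt w$. For $N\le n$, the sum of $e^{H}$ over all maps from $N$ vertices to $k$ labels is at most $(C\sqrt n)^{k-1}$.*

*Proof* By Stirling's formula each term of the first sum is at most $C(M+1)^{-1/2}+C(N-M+1)^{-1/2}$. This gives the first claim. The second follows by splitting off one label at a time. □

**Lemma 2** *For $x\in\mathbb R^M$, $M\geq1$, let $\hat\mu=\log(M^{-1}\sum_i e^{x_i})$ and $L=M^{-1}\sum_i\varphi(x_i-\hat\mu)$.*

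*(i) If $\Delta=0$, then $f=\infty$. Otherwise the supremum is attained at $(\hat\alpha,\hat\mu)$, where*
$$\frac1{2L}\le\hat\alpha\le\frac1L,\qquad \frac{\min(\Delta^2,1)}{12M}\le L\le\Delta .$$

*(ii) For $A,R\ge1$, we have $\int_{[-R,R]^M}f_A\le CM\sqrt A\,R\log(4AR)$.*

*(iii) For $M\in\{2,3\}$ and $t>0$, we have $\int_{\Delta\le1}f\min(1,\delta/t)^2\le C/t$.*

*(iv) If $\Delta\le\eta\le1$, then $f\ge(c/\eta)^M$.*

*Proof* We have $L=\hat\mu-\bar x$, and the log-likelihood equals
$$M\{g(\alpha)-\alpha L-\alpha\varphi(\hat\mu-\mu)\}.$$
Part (i) follows from (2) and the equation $g'(\hat\alpha)=L$, since some $x_i$ is at distance at least $\Delta/2$ from $\hat\mu$.

In (ii) the maximizer is $(\tilde\alpha,\hat\mu)$, where $\tilde\alpha=\min(\hat\alpha,A)\ge1/(4R)$ and $|\hat\mu|\le R$. Here $\hat\alpha=\infty$ if $\Delta=0$. Round $\tilde\alpha$ up to the grid $A(1+M^{-1/2})^{-i}$, $i\ge0$. This costs nothing if $\tilde\alpha=A$, and by (2) it lowers the log-likelihood by at most $1/2$ otherwise. Rounding $\hat\mu$ to a grid of mesh $(MA)^{-1/2}$ costs at most 1. Hence $f_A$ is at most $e^{3/2}$ times a sum of $CM\sqrt A\,R\log(4AR)$ probability densities.

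In (iii) we have $f\le\hat\alpha^{M/2}\le C\Delta^{-M}$. Integrate out the middle point if $M=3$, and denote the minimum by $y$. The integral is then at most
$$C\int_{\mathbb R}\int_0^\infty\Delta^{-2}\min\Big\{1,\frac{\Delta}{t(1+y^2)}\Big\}^2\,\mathrm d\Delta\,\mathrm dy=C\int_{\mathbb R}\frac{2\,\mathrm dy}{t(1+y^2)} .$$

For (iv), take $\alpha=\eta^{-2}$ and $\mu=x_1$. □

A *rectangle* is the set of off-diagonal pairs in $S\times S'$, for two vertex sets $S$ and $S'$. For a rectangle $B$, let $T_B$ be the sum of $(1,Y_{ij},\log Y_{ij})$ over its edges. Put
$$t_2=K^2/m^2,\qquad t_3=K/m^{3/2}.$$

**Lemma 3** *The event $\mathcal G$ on which (G1)–(G4) hold has probability tending to one.*

*(G1) Every log-weight has absolute value at most $\log^2n$. No interval of length $n^{-2}$ contains more than $\log n$ log-weights, and no interval of length $n^{-2.7}$ contains more than three.*

*(G2) Every rectangle satisfies $\|T_B-\mathbb ET_B\|\le C\sqrt{nm}$. Every block of $z^*$ satisfies $\|T_B-\mathbb ET_B\|\le\sqrt m\,(\log n)^{1/4}$.*

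*(G3) Every vertex has between $cd$ and $Cd$ out-neighbours in each true class, and likewise in-neighbours. For each $q\ne q'$ there are a fixed class $l$, a fixed Borel set $A\subset\mathbb R$ and a fixed sign such that*
$$\pm\sum_{j\notin\{i,i'\}:\ z_j^*=l}\{1_A(x_{ij})-1_A(x_{i'j})\}\ge cd\quad\text{whenever }z^*_i=q,\ z^*_{i'}=q',$$
*or such that this holds for the transposed array.*

*(G4) For $j\in\{2,3\}$, every $K\ge1$ and every family of at most $K^2$ disjoint sets of $j$ edges,*
$$\sum\log_+(t_j/\delta)\le CK^2+(\log\log n)^2,$$
*where the sum runs over the sets of the family.*

*Proof* The first part of (G1) follows from the exponential tails. The probability that some $j$ log-weights have range at most $t$ is bounded by $n^2(Cn^2t)^{j-1}/(j-1)!$. Apply this with $(j,t)=(\lfloor\log n\rfloor+1,n^{-2})$ and with $(j,t)=(4,n^{-2.7})$.

The contribution $\xi$ of one pair to one coordinate of $T_B$ satisfies
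$$\log\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\mathbb E(e^{t\xi}-1-t\xi)\le C\rho t^2\qquad(|t|\le c).$$
Chernoff's bound with $|t|=c\sqrt{n/m}$ and a union bound over the $4^n$ rectangles give the first part of (G2). Chebyshev's inequality gives the second.

Distinct triples $(\pi,\alpha,\beta)$ define distinct measures $\pi\,\mathrm{Ga}(\alpha,\beta)$. Hence Assumption 1 provides $l$, $A$ and a direction for which the expectation of the sum in (G3) has order $d$. All the counts in (G3) are binomial, so the claims fail with probability at most $Cne^{-cd}\to0$.

For (G4), the probability that $j$ given pairs are edges with $\delta\le t$ is at most $C\rho^jt^{j-1}$. To see this, condition on the smallest log-weight and use the boundedness and the moments of the true densities. So $i$ disjoint sets with $\delta\le t$ exist with probability at most $(Cm^jt^{j-1}/i)^i$. When $m^jt^{j-1}=ci(\log n)^{-1/i}$ with $c<1$ small, this is at most $2^{-i}/\log n$.

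W.h.p., therefore, the $i$th smallest $\delta$ in any disjoint family satisfies
$$(t_j/\delta)^{j-1}\le K^2(\log n)^{1/i}/(ci).$$
Summing the logarithms over $i\le K^2$ gives at most $CK^2+(1+2\log K)\log\log n$. The last term is at most $K^2+(\log\log n)^2$. □

**Lemma 4** *Fix $\epsilon>0$, and let $B$ be a rectangle of at least $\epsilon n^2$ pairs inside a block of $z^*$. Let $p_B(\cdot\,;T')$ be the density on $B$ whose parameter is the maximum likelihood estimate computed from the value $T'$ of the sufficient statistic. If $x\in\mathcal G$ and $\|T'-T_B(x)\|\le2\sqrt m\,(\log n)^{1/4}$, then*
$$\hat p_B(x)\le e^{C_\epsilon\sqrt{\log n}}\,p_B(x;T').$$
*In particular, $0\le\ell(z^*)-\ell^*\le C\sqrt{\log n}$ on $\mathcal G$.*

*Proof* Write the edge probability as $\rho\pi$ and use the parameter $\vartheta=(\pi,\alpha,\beta)$. Let $N$ be the number of pairs in $B$. By (G2), $T_B/(N\rho)$ is within $O(d^{-1/2})$ of its mean, which is a fixed vector. Near that vector the estimate is a smooth function of $T_B/(N\rho)$, and at that vector it equals the true parameter. The two estimates therefore differ by $O(m^{-1/2}(\log n)^{1/4})$.

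Near the true parameter the Hessian of the log-likelihood is $O(m)$, uniformly in $\rho\le1$, because $0<\pi^*_{ql}<1$. A Taylor expansion at the maximizer proves the first claim. For the second, apply the first to the blocks of $z^*$ with $T'=\mathbb ET_B$. □

## Proof

### Proof of Theorem 1

We move some vertices from the first true class into new classes named $0,1,\dots,k$. For $a,b\geq1$, the block $(a,b)$ will hold two nearly tied edges. The blocks $(a,0)$ and $(0,b)$ will hold edges whose weights identify $a$ and $b$. These recover part of the cost of the new labels.

**Step 1: a supply of vertices and edges.** Choose disjoint sets $U,V,U',V',W,W'$ of size $\lfloor n_1/6\rfloor$ in the first true class. Choose disjoint intervals $I_1,\dots,I_k\subset[0,1]$ of length $1/(dk)$. Separately, divide $[0,1]$ into $\lceil m\rceil$ equal *cells*.

Let $U_a$ consist of those $u\in U$ whose edges to $W$ have a log-weight in $I_a$ and none in any other $I_{a'}$. Define $V_b\subset V$ in the same way, using the edges from $W'$ to $V$. The rectangles $U_a\times V_b$ are disjoint, and they are determined by entries outside $U\times V$.

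Put $s=6k^2+4$ and $p=(1-\rho\pi^*_{11})^{2s}$. If the constant $c$ in the theorem is small enough, then
$$p\ge e^{-C\rho k^2}\ge n^{-0.01}.$$
Call a vertex *$S$-free* if it lies outside $S$ and has no edge to or from $S$. We claim that w.h.p. the following hold for all $a$ and all subsets $S$ of the first true class with $|S|\le s$.

- **(H1)** At least $cp^2n/k$ vertices $u\in U_a$ are $S$-free and have an $S$-free $w\in W$ with $x_{uw}\in I_a$ and no edge $w\to u$. The same holds for $V_a$ and $W'$ with the directions reversed.
- **(H2)** The edges from $S$-free vertices of $U'$ to $S$-free vertices of $V'$ that have no reverse edge have log-weights in at least $cp^2m$ cells.

Fix $S$ and $a$. With probability $1-O(e^{-cpn})$, each of $W,W',U',V'$ has at least $cpn$ $S$-free vertices. Condition on the entries that decide this.

For $u\in U\setminus S$, consider the event that $u$ is $S$-free, that exactly one of its edges to $W$ has log-weight in $\bigcup_{a'} I_{a'}$, and that this edge is as required in (H1). These events are independent over $u$. A given entry falls in $I_a$ with probability at least $c/(nk)$, and in $\bigcup_{a'} I_{a'}$ with probability at most $C/n$. Each event thus has probability at least $cp^2/k$. By Chernoff's bound, (H1) fails with probability $O(e^{-cp^2n/k})$.

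For (H2), inspect the $S$-free pairs of $U'\times V'$ one at a time. While fewer than half of the cells are occupied, each pair occupies a new cell with probability at least $c\rho$. So (H2) fails with probability at most $e^{-cp^2m}$.

All these failure probabilities are $O(\exp(-cn^{0.78}))$, and there are at most $\exp(Cn^{0.4}\log n)$ choices of $(S,a)$. This proves the claim.

**Step 2: selection.** Reveal all entries outside $U\times V$. Start from $S=\emptyset$ and treat the pairs $(a,b)\in\{1,\dots,k\}^2$ in turn. Before $(a,b)$ is treated, we have also revealed the earlier rectangles and all rows and columns indexed by $S$. Given this information, the entries of $(U_a\setminus S)\times(V_b\setminus S)$ are independent with their original distribution.

For $(u,v)$ in that rectangle, a *completion* is a tuple $(w,w',u',v')\in W\times W'\times U'\times V'$ such that:

- the six vertices $u,v,w,w',u',v'$ are $S$-free;
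- $x_{uw}\in I_a$, $x_{w'v}\in I_b$ and $x_{u'v'}\in[0,1]$;
- the six vertices span no other edge, except possibly $u\to v$.

Let $Z_{uv}$ be the set of values $x_{u'v'}$ over all completions. This set is determined by the revealed entries.

We proceed only if at least $cp^4n^2/k^2$ pairs $(u,v)$ have a set $Z_{uv}$ that meets at least $cp^2m$ cells. This condition is also determined by the revealed entries. It is implied by (H1) and (H2): apply (H1) to $S$, then (H1) to $S\cup\{u,w\}$, and then (H2) to $S\cup\{u,w,v,w'\}$.

Now reveal the rectangle. Let $\eta_{ab}$ be the smallest distance from $x_{uv}$ to $Z_{uv}$ over its edges. Let $t\le1/(2m)$. For each of the pairs just counted, the $t$-neighbourhood of $Z_{uv}$ has length at least $cp^2mt$, as one sees by using cells of a single parity. Hence, conditionally on the past,
$$\mathbb P(\eta_{ab}>t)\le e^{-\Theta t}\quad\text{for }t\le\frac1{2m},\qquad\text{where } \Theta=\frac{cp^6m^2}{k^2}. \tag{3}$$
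Stop if $\eta_{ab}>1/(2m)$, which has probability at most $e^{-cn}$. Otherwise add to $S$ the minimizing pair and a completion that attains the minimum.

W.h.p. all $k^2$ steps are completed. Put $\xi_{ab}=\Theta\min\{\eta_{ab},1/(2m)\}$ for the steps that are executed, and $\xi_{ab}=0$ for the others. By (3), $e^{\xi_{ab}/2}$ has conditional mean at most 2. Markov's inequality gives $\sum\xi_{ab}\le2k^2+2\log n$ with probability at least $1-1/n$. By concavity of the logarithm, w.h.p.
$$\sum_{a,b}\log\eta_{ab}\le k^2\log(2/\Theta)+\log n. \tag{4}$$
Finally, use (H2) twice to add two more edges, each with endpoints that are free of all vertices chosen before.

**Step 3: the likelihood.** For each $(a,b)$, put $u,u'$ in the new class $a$, put $v,v'$ in the new class $b$, and put $w,w'$ in the new class 0. The last four vertices also go to class 0. All other vertices keep their true class.

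For $a,b\geq1$, the block $(a,b)$ has exactly two edges, whose log-weights differ by $\eta_{ab}$. The blocks $(a,0)$ and $(0,b)$ have $k$ edges each, with log-weights in $I_a$ and $I_b$ respectively. The block $(0,0)$ has two edges. Every other block has at least $cd-s\ge2$ edges, by (G3).

We bound $e^{\ell(z)-\ell^*}$ from below by choosing parameters. Use the proportion $k/n$ for each new class $a\ge1$, the proportion $k^2/n$ for class 0, and $(1-2k^2/n)n_q/n$ for the old classes. The labels then contribute a factor of at least
$$(ck^8/n^6)^{k^2}n^{-4}.$$

Use the true parameters in the block $(0,0)$ and in every block that involves an old class. These blocks contribute the factor 1.

The remaining blocks contain $4k^2$ edges and at most $s^2$ pairs. With edge probability $1/(2k^2)$, their Bernoulli terms contribute at least $(c/(k^2\rho))^{4k^2}$. By Lemma 2(iv), their weights contribute at least
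$$(cdk)^{2k^2}\prod_{a,b}(c/\eta_{ab})^2 .$$
Multiplying these factors and using (4), we obtain
$$\ell(z)-\ell^*\ge k^2\log\frac{ck^2}{m^2}-2\sum_{a,b}\log\eta_{ab}-4\log n\ge k^2\log\frac{cp^{12}m^2}{k^2}-6\log n .$$
The bound $p\ge e^{-C\rho k^2}$ and Lemma 4 complete the proof. □

### Proof of Theorem 2

For a partition with $K$ classes, put
$$\Lambda(z)=\ell(z)-\ell^*-\mathrm{pen}(K)+\mathrm{pen}(Q^*).$$
Then $\hat z$ maximizes $\Lambda$ among admissible partitions. On $\mathcal G$ the partition $z^*$ is admissible and $0\le\Lambda(z^*)\le C\sqrt{\log n}$.

Call a block *tight* if it has at least two edges and $\Delta<n^{-2.7}$, and *ordinary* otherwise. By (G1), a tight block has two or three edges. Let $J_2$ and $J_3$ count the tight blocks of these two kinds, and let $J_0=K^2-J_2-J_3$.

Call two vertices *discordant* if they share a class in $z$ but not in $z^*$. Let $r=r(z)$ be the largest number of disjoint discordant pairs. Thus $r=0$ exactly when $z$ refines $z^*$.

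**Proposition 1** *W.h.p. every admissible $z\not\sim z^*$ satisfies*
$$\Lambda(z)\le J_2\log\frac{\kappa^2}{K^2}-J_3\log K-c(J_0+K)\log n+CK^2-c\,d\,r. \tag{5}$$

*Proof* We integrate maximized likelihoods over the data. This idea is due to Shtarkov (1987) and is standard in order estimation; see Cerqueira et al. (2026) for the binary SBM. In the WSBM the integrals diverge, so we first truncate and reweight them.

**Step 1: one block.** Put $A_M=n^{5.5}$ for $M<4\log n$. For larger $M$, put $A_M=6/\eta_M^2$, where $\eta_M=M/(8n^2\log n)$.

On $\mathcal G$, an ordinary block with $M\ge2$ edges has $\hat\alpha\le A_M$. For $M<4\log n$ this follows from Lemma 2(i). For larger $M$, (G1) shows that at most $(2\eta_Mn^2+1)\log n\le M/2$ log-weights lie within $\eta_M$ of $\hat\mu$. Hence $L\ge\eta_M^2/6$, and Lemma 2(i) applies again.

Let $p^0_B$ be $\hat p_B$ with $f$ replaced by $f_{A_M}$, multiplied by the indicator of two conditions:

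- all log-weights in $B$ are at most $\log^2n$ in absolute value;
- $M$ is within $Cn^{3/2}$ of the expected number of edges in $B$.

Both hold on $\mathcal G$. By Lemmas 1 and 2(ii),
$$\int p_B^0\le1+(4\log n)\,n^{2.75+o(1)}+Cn^{3/4}\,n^{2+o(1)}\le n^{2.8}.$$
Define
$$F_B=n^{-2.8}p^0_B+\sum_{j=2}^31\{M=j,\ 0<\Delta\le1\}\;t_j\min(1,\delta/t_j)^2\,\hat p_B .$$
This is a symmetric function of the entries of $B$, and $\int F_B\le C$ by Lemma 2(iii). By (G4), every admissible $z$ satisfies, on $\mathcal G$,
$$\sum_B\log\frac{\hat p_B}{F_B}\le2.8J_0\log n+J_2\log\frac{m^2}{K^2}+J_3\log\frac{m^{3/2}}K+CK^2+o(\log n). \tag{6}$$
Here and below, the terms $o(\cdot)$ are uniform in $z$.

**Step 2: discordant pairs.** We show that every fixed $z$ satisfies
$$\int_{\mathcal G}\prod_BF_B\le C^{K^2}e^{-cdr}. \tag{7}$$
For $r=0$ this is Step 1. For $r\geq1$ we use the classical symmetrization by random swaps.

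Choose $r'\ge r/Q^{*2}$ disjoint discordant pairs $(i,i')$ that all have the same true labels $(q,q')$. Take $l$, $A$ and the sign from (G3), transposing the array if necessary. Let $D$ be the total, over these pairs, of the signed sums in (G3). Let $D'$ be the number of nonzero summands. On $\mathcal G$ we have $D\ge cdr'$ and $D'\le Cdr'$.

For each summand, exchange $x_{ij}$ and $x_{i'j}$ with probability $1/2$, independently. These exchanges involve disjoint entries, and each stays within one block of $z$. They therefore preserve $\prod_B F_B$ and the reference measure. They also preserve $D'$, and they give the summands independent random signs.

By Hoeffding's inequality, for any fixed array, the swapped array has $D\ge cdr'$ and $D'\le Cdr'$ with probability at most $e^{-cdr}$. Averaging the integral over the swaps proves (7).

**Step 3: refinements with few classes.** Call $z$ *anchored* if $r=0$ and $K<40Q^{*2}$. For such $z$, choose a largest class of $z$ inside each true class, and call the $Q^{*2}$ blocks between the chosen classes *anchors*. Each anchor has at least $cn^2$ pairs and is ordinary on $\mathcal G$. Each true block contains exactly one anchor.

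For the anchors, redefine $F_B=e^{-C\sqrt{\log n}}\hat p_B$, with the constant from Lemma 4. Then (6) holds with $J_0-Q^{*2}$ in place of $J_0$.

The bound (7) also remains true. Fix all entries outside the anchors, and let $x$ and $x'$ be two ways of completing them to a point of $\mathcal G$. By (G2) for the true blocks, every anchor has
$$\|T_B(x)-T_B(x')\|\le2\sqrt m\,(\log n)^{1/4}.$$
Keep $x'$ fixed. Lemma 4 bounds the product of the anchor functions at $x$ by the probability density $\prod_Bp_B(x;T_B(x'))$. Thus the anchors integrate to at most 1, and the other blocks then integrate to at most $C^{K^2}$.

**Step 4: summing over partitions.** For given $K$ and $r$ we claim that
$$\sum_ze^{H(z)-H(z^*)}\le C^Kn^{(K-Q^*)/2+Cr}. \tag{8}$$
After a largest family of disjoint discordant pairs is deleted, each class of $z$ lies in one true class. So there is a map $\phi:\{1,\dots,K\}\to\{1,\dots,Q^*\}$ for which $z'=\phi\circ z$ differs from $z^*$ in at most $2r$ places.

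There are at most $Q^{*K}$ choices of $\phi$ and $(nQ^*)^{2r}$ choices of $z'$. Changing one label changes $H$ by at most $1+\log n$, so $e^{H(z')-H(z^*)}\le(en)^{2r}$.

Given $\phi$ and $z'$, the difference $H(z)-H(z')$ is the sum of the values of $H$ on the restrictions of $z$ to the classes of $z'$. By Lemma 1, the sum of $e^{H(z)-H(z')}$ over $z$ is at most $(C\sqrt n)^K$. If $r=0$, then $\phi$ is onto, and the bound improves to $(C\sqrt n)^{K-Q^*}$. This proves (8).

Let $G_z=e^{H(z)-H(z^*)}\prod_BF_B/p^*$. Then
$$\mathbb E[1_{\mathcal G}G_z]=e^{H(z)-H(z^*)}\int_{\mathcal G}\prod_BF_B .$$
By (7), (8) and Assumption 2, there are constants $c',C'>0$ such that
$$\mathbb E\Big[1_{\mathcal G}\sum_zG_z\,n^{-(K-Q^*)/2}e^{-C'K^2+c'dr}\Big]\le\sum_{K\ge1}\sum_{r\ge0}e^{-K^2-r}<\infty .$$
By Markov's inequality, w.h.p. all partitions satisfy
$$\log G_z\le\tfrac12(K-Q^*)\log n+C'K^2-c'dr+\log\log n. \tag{9}$$

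**Step 5: the penalty.** We have
$$\mathrm{pen}(K)-\mathrm{pen}(Q^*)=\{3(K^2-Q^{*2})+(3\iota+\tfrac12)(K-Q^*)\}\log n+O(K^2).$$
Combine this with (6) and (9), using $m^2/n^3=\kappa^2$ and $m^{3/2}\le n^3$. The term in $\iota$ can be dropped. It is favourable when $K\ge Q^*$, and otherwise $r\ge1$ and it is $o(dr)$. We obtain
$$\Lambda(z)\le\{\gamma-0.2J_0+o(1)\}\log n+J_2\log\frac{\kappa^2}{K^2}-J_3\log K+CK^2-cdr,$$
where $\gamma=0.2Q^{*2}$ if $z$ is anchored and $\gamma=3Q^{*2}$ otherwise.

If $K\ge\log n$, then $(\gamma+1+K)\log n\le CK^2$, and (5) follows.

Suppose that $K<\log n$. By (G3), every class has more than $3K$ outgoing edges, so it is the source of an ordinary block. Hence $J_0\ge K$. There are three cases.

- If $r\ge1$, then $(\gamma+1)\log n=o(dr)$.
- If $r=0$ and $K\ge40Q^{*2}$, then $\gamma+1\le0.1J_0$.
- If $z$ is anchored and $z\not\sim z^*$, then some class was not chosen in Step 3, so $J_0\ge Q^{*2}+1$. The expression in braces is then at most $-0.1$, and $J_0+K$ is bounded.

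In each case (5) follows. □

The next proposition limits the number of tight blocks. Many tight blocks require large classes, and large classes cannot have so few edges between them.

**Proposition 2** *For every $\epsilon>0$ there is $C_\epsilon$ such that w.h.p. every partition with $C_\epsilon\sqrt{(\log n)/\rho}\le K\le n^{0.6}$ classes has fewer than $\epsilon K^2$ tight blocks.*

*Proof* We may assume that $\epsilon\le1$. Call two edges a *couple* if their log-weights differ by less than $n^{-2.7}$. Let $s\le n^{0.6}$. The probability that some set of $s$ vertices contains all the sources of $20s$ edge-disjoint couples is at most
$$n^s\,\frac{(Cs^2n^{-0.7})^{20s}}{(20s)!}\le n^s(Csn^{-0.7})^{20s}\le(C/n)^s .$$
The same bound holds for targets. So w.h.p. every class of size $s\le n^{0.6}$, in any partition, takes part in fewer than $40s$ tight blocks.

Suppose that a partition has at least $\epsilon K^2$ tight blocks, and put $t=\lceil\epsilon K/80\rceil$. The classes of size less than $t$ account for at most $\epsilon K^2/2$ of these blocks. Since $K\to\infty$, at least $J=\lceil\epsilon K^2/4\rceil$ tight blocks join distinct classes of size at least $t$.

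Keep $t$ vertices from each such class. We obtain at most $K$ disjoint sets of size $t$, and $J$ ordered pairs of these sets. By (G1), these pairs carry at most $3J$ edges in total.

There are at most $(n^t+1)^K2^{K^2}\le n^{CK^2}$ such configurations. In each of them the expected number of edges is at least $c\rho t^2J\ge6J$. By Chernoff's bound, the probability of at most $3J$ edges is at most
$$e^{-c\rho t^2J}\le e^{-c\epsilon^3\rho K^4}.$$
If $C_\epsilon$ is large, the union bound is at most $n^{-K^2}$. Summing over $K$ completes the proof. □

We now prove the theorem. Since $\log n\ge\log K$ and $J_0+J_2+J_3=K^2$, inequality (5) gives
$$\Lambda(z)\le K^2\max\{2\log(C_1\kappa/K),\ C-c\log K\}-cK\log n-cdr$$
for a constant $C_1$. The function $K^2(C-c\log K)$ is bounded above. Hence w.h.p. every admissible $z\not\sim z^*$ satisfies
$$\Lambda(z)\le2K^2\log_+(C_1\kappa/K)-cK\log n-cdr. \tag{10}$$

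**Part (a).** The right side of (10) is at most $K(2C_1\kappa-c\log n)$. This is negative when $\kappa$ is at most a small multiple of $\log n$, whereas $\Lambda(z^*)\ge0$.

**Upper bounds in (b).** Suppose that $\hat z\not\sim z^*$; we show below that this holds in case (b). Since $\Lambda(\hat z)\ge0$, inequality (10) gives $\hat Q\le C_1\kappa\le C_1\sqrt n$.

Since $\kappa^2\le n$, inequality (5) gives $J_2\ge cJ_0-C\hat Q^2/\log n$. So a fixed positive fraction of the blocks of $\hat z$ are tight. Proposition 2 then gives $\hat Q\le C\sqrt{(\log n)/\rho}$.

**Part (c).** We may suppose that $\hat z\not\sim z^*$, so that $d\ge c\sqrt n\log n$ by (a). By (10) and the last bound,
$$cd\,r(\hat z)\le C\min\{\kappa^2,\ \hat Q^2\log n\}\le C\min\{d\rho,\ \rho^{-1}\log^2n\}\le C\sqrt d\,\log n=o(d).$$
Therefore $r(\hat z)=0$.

**Lower bound in (b).** Put
$$y=\rho\kappa^2=d^3/n^2,\qquad k_0^2=\rho^{-1}\log(1+y),\qquad \lambda=\log(\kappa^2/k_0^2).$$
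The inequality $\log(1+y)\le y/\sqrt{1+y}$ gives
$$\lambda\ge\tfrac12\log(1+y)=\tfrac12\rho k_0^2 .$$
Also $k_0^2\le\min\{n\rho^2,\ \rho^{-1}\log(1+n)\}\le n^{1/3}\log^{2/3}(1+n)$.

For lower bounds on $k_0$ there are three ranges.

- If $y\le1$, then $k_0\ge c\kappa$.
- If $1\le y\le\sqrt n$, then $k_0\ge cn^{1/12}$.
- If $y\ge\sqrt n$, then $k_0\ge c\sqrt{\log n}$ and $\lambda\ge\frac14\log n$.

Thus $k_0\to\infty$. Moreover, $k_0(1+\lambda)/\log n$ exceeds any prescribed constant if the constant in the hypothesis of (b) is large enough.

Apply Theorem 1 with $k=\lfloor\epsilon k_0\rfloor$, where $\epsilon>0$ is small and fixed. The added classes increase the penalty by at most $3k^2\log n+Ck\log n$. Hence
$$\begin{aligned}\Lambda(\hat z)&\ge k^2\{\lambda+\log(c/\epsilon^2)-C\epsilon^2\lambda\}-Ck\log n\\&\ge k^2(1+\lambda/2)-Ck\log n\ \ge\ ck_0^2(1+\lambda).\end{aligned}$$
This exceeds $\Lambda(z^*)$, so $\hat z\not\sim z^*$. Write $\hat Q=\tau k_0$. Comparison with (10) gives
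$$c(1+\lambda)\le2\tau^2\log_+(C_1e^{\lambda/2}/\tau)\le\tau^2\lambda+2C_1\tau .$$
Hence $\tau$ is bounded below by a positive constant. □

### Proof of Corollary 1

For fixed $k$, Theorem 1 gives an admissible partition with $Q^*+k+1$ classes and
$$\Lambda(z)\ge(2\epsilon k^2-Ck)\log n-O(1).$$
For a large fixed $k$ this exceeds $\Lambda(z^*)$. Any admissible $z\not\sim z^*$ with at most $Q^*$ classes has $r\ge1$. By (10) it satisfies $\Lambda(z)\le C\log n-cd<0$. □

### Proof of Theorem 3

In both cases $z^*$ is permitted w.h.p. and has $\Lambda(z^*)\ge0$.

In case (a), every permitted partition is admissible and has $J_2=0$. For $z\not\sim z^*$, inequality (5) gives
$$\Lambda(z)\le K^2(C-c\log K)-cK\log n\le C-c\log n<0. \tag{11}$$

In case (b), the restricted likelihood of every block is at most $p_B^0$ on $\mathcal G$. For $M<4\log n$, including $M=1$, this holds because $n^5\le A_M$. For larger $M$ it holds because $f=f_{A_M}$. The restricted likelihood of an anchor is at most $\hat p_B$.

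The proof of Proposition 1 therefore applies to all partitions, with every block counted as ordinary. It gives (5) with $J_2=J_3=0$, and (11) follows again. □
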